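# Optimizing Non-Lipschitz Performance Measures: The Fourth Root of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan, Kar and Jain (2015) showed that concave functions of the true positive and negative rates can be optimized with one update per data point. Their method, SPADE, comes with a rate of $T^{-1/2}$ for Lipschitz measures, but only $T^{-1/4}$ for the G-mean.

We determine how far the second rate can be improved. Let $n$ be the expected number of minority-class points. Over $d$-dimensional model sets, the minimax rate for the G-mean is
$$\Theta\big(\min\{d,n\}^{1/4}/\sqrt n\big),$$
with no logarithmic factors. The exponent $1/4$ is therefore optimal exactly when $d\gtrsim n$. For SPADE it is optimal already in the plane, where no choice of step sizes, dual updates or reward regularization improves it. We obtain matching bounds for every monotone concave measure satisfying a mild regularity condition. The upper bound is attained by a one-pass method with point updates, so storing the data gains at most a constant factor.

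## 1 Introduction

Under label imbalance, classifiers are often judged by a concave function of their true positive and negative rates. Narasimhan, Kar and Jain [NKJ15] represent the two rates by expected concave rewards $P$ and $N$. Their method SPADE maximizes $\Psi(P,N)$ by projected gradient steps, with class weights learned online.

For a Lipschitz link function $\Psi$ this gives the usual rate $T^{-1/2}$. The G-mean $\sqrt{PN}$ has infinite slope at the axes, and for it they state the rate $\widetilde O(T^{-1/4})$. Their work leaves open whether the loss comes from the analysis, the algorithm or the problem. We give three results that settle this (see Table 1).

**A lower bound for all learners.** On a cube of dimension $d\le n$, every learner has excess G-mean error $\Omega(d^{1/4}/\sqrt n)$ on some distribution. Hence no guarantee that is uniform over model sets can improve on $n^{-1/4}$.

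**A lower bound for projected gradient methods.** On a thin rhombus in the plane, projected gradient ascent has error $\Omega(n^{-1/4})$. This holds even if its step sizes and averaging weights are chosen with full knowledge of the distribution and the sample.

**A matching method.** We give a method with point updates that attains the first lower bound up to a constant. It combines Euclidean regularization with a self-concordant barrier. Its rate depends on the dimension only through the barrier parameter, so on the Euclidean ball it optimizes the G-mean at rate $n^{-1/2}$ in every dimension.

**Table 1.** Rates up to constants depending only on the link, with $k=\min\{d,n\}$. The power mean is $((P^a+N^a)/2)^{1/a}$.

| Link | Stability $\delta(s)$ | Lower bound for projected gradient, $d=2$ | Minimax rate |
|---|---|---|---|
| Min, H-mean, Q-mean | $s$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Power mean, $1/2\le a\le1$ | $s^a$ | $n^{-a/2}$ | $k^{(1-a)/2}n^{-1/2}$ |
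| G-mean | $\sqrt s$ | $n^{-1/4}$ | $k^{1/4}n^{-1/2}$ |
| Power mean, $0<a\le1/2$ | $s^a$ | $n^{-a/2}$ | $k^{a/2}n^{-a}$ |

## 2 Related Works

The closest result is [NKJ15, Theorem 5]. The bound in its proof contains the terms $1/\sqrt{T\bar\epsilon}$ and $\sqrt{\bar\epsilon}$, where $\bar\epsilon$ is the average amount added to the rewards. It evaluates to $T^{-1/8}$ for the schedule stated there, and to the claimed $T^{-1/4}$ for $\bar\epsilon=T^{-1/2}$. We compare with the stronger rate.

Later surrogate methods [KLN+16, NCG19] change the dual player and keep the projected gradient update for the model. The $\widetilde O(T^{-1/2})$ guarantee of [NCG19] assumes a Lipschitz link. Kotłowski et al. [KWS+24, KWD26] linearize the measure at the running confusion matrix, an idea we also use. Their results for concave measures require smoothness and a class probability estimator. The lower bound in [KWD26] is of order $T^{-1/2}$ and concerns a smooth linear-fractional measure. In fair learning, Cousins [Cou24] treats non-Lipschitz power means by composing Hölder continuity with additive deviation bounds, which gives the exponents in the third column of Table 1. We know of no earlier matching bounds for a non-Lipschitz link in the setting of [NKJ15].

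Several of our tools are known.

- Nesterov [Nes11] observed that the gradient of a positive concave function, measured in the local norm of a barrier, is at most its value. He used this for optimization in relative scale.
- Barriers entered online learning in [AHR08]. Rakhlin and Sridharan [RS15] combined them with Nesterov's inequality to obtain dimension-free regret on the ball.
- Adding a small barrier to another regularizer appears in [BCL18]. Our averaging weights are those of [SZ13].
- Our first lower bound uses Assouad's hypercube method, as do the lower bounds for stochastic optimization in [CLD19]. That work also shows that Euclidean updates can be suboptimal, for additive error in high dimension.

Nesterov's inequality alone suggests the rate $\sqrt{d/n}$ up to logarithms. The fourth root comes from playing it against the Euclidean bound at every step.

## 3 Problem Setting

The model set $\mathcal W\subset\mathbb R^d$ is a convex body (compact, with nonempty interior) inside the unit Euclidean ball. The learner receives $T$ i.i.d. points $z_t=(x_t,y_t)$ with labels in $\{+,-\}$. As in [NKJ15], the class proportions $p_+,p_-$ are known. We write $n_j=p_jT$ and assume $n:=\min_jn_j\ge1$.

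The reward $r(w;z)\in[0,1]$ is concave and 1-Lipschitz in $w\in\mathcal W$. Nonnegativity is also what the G-mean analysis of [NKJ15] requires. Let
$$P_j(w)=\mathbb E[r(w;z)\mid y=j],\qquad \mathbf P=(P_+,P_-).$$
The link $\Psi:[0,1]^2\to\mathbb R$ is continuous, concave, nondecreasing and nonconstant. We extend it to $[0,\infty)^2$ by truncating its arguments at 1, which preserves these properties. The excess error is
$$\mathcal E(w)=\max_{w^*\in\mathcal W}\Psi(\mathbf P(w^*))-\Psi(\mathbf P(w)).$$
Throughout, $C$ denotes a universal constant that may change between occurrences, and $e_j$ is the coordinate vector of class $j$.

We use a coordinate-wise version of the stability function of [NKJ15].

**Definition 1 (Stability and Regularity).** Let
$$\delta_+(s)=\max_{b\in[0,1]}\{\Psi(s,b)-\Psi(0,b)\},$$
and define $\delta_-$ symmetrically. For $K\ge2$, the link is *$K$-regular* if $\delta_j(s/K)\le\delta_j(s)/2$ for both $j$ and all $s\in(0,1]$.

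The function $\delta_j(s)$ is nondecreasing, and by concavity $\delta_j(s)/s$ is nonincreasing. A link is regular whenever each $\delta_j(s)$ is within constant factors of a positive power of $s$. This covers all of Table 1, and the G-mean is 4-regular.

**Definition 2 (Resolution and Modulus).** For $\nu\in[1,\infty]$, let
$$k_j=\min\{\nu,n_j\},\qquad \epsilon_j=\frac{\sqrt{k_j}}{n_j},\qquad \rho_j(s)=\min\Big\{s,\ \sqrt{\epsilon_js},\ \frac1{\sqrt{n_j}}\Big\},$$
$$\omega_\nu=\max_j\ \max_{\epsilon_j\le s\le k_j^{-1/2}}\ \delta_j(s)\sqrt{\epsilon_j/s}.$$

Informally, $\rho_j(s)$ is the accuracy to which a class reward of size $s$ can be optimized. Note that $1/n_j\le\epsilon_j\le n_j^{-1/2}$. For $\nu=\infty$ the range of $s$ is a single point, and $\omega_\infty=\max_j\delta_j(n_j^{-1/2})$. This is the form the guarantees take in [NKJ15].

**Lemma 3.** *If $u\in[0,\infty)^2$, $u_j>0$ and $0\le h\le u_j$, then*
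$$\Psi(u)-\Psi(u-he_j)\le \omega_\nu\, h/\rho_j(u_j).$$

*Proof.* By concavity the left side is at most $h\,\delta_j(u_j)/u_j$. The function $\rho_j(s)\delta_j(s)/s$ is nondecreasing for $s\le\epsilon_j$ and nonincreasing for $s\ge k_j^{-1/2}$. In between, it equals $\delta_j(s)\sqrt{\epsilon_j/s}$. So it never exceeds $\omega_\nu$. ∎

Define the minimax error
$$\mathcal M_d=\sup_{\mathcal W,\,r}\ \inf_{\hat w}\ \sup_{\mathcal D}\ \mathbb E\,\mathcal E(\hat w).$$
Here $\mathcal W$ has dimension at most $d$, the learner $\hat w\in\mathcal W$ is any randomized function of the sample, and $\mathcal D$ is any distribution with the given class proportions. Our main result follows from Theorems 5 and 8 below.

**Theorem 4.** *For every $K$-regular link and all $d$, $T$ and class proportions,*
$$\frac{\omega_d}{32K}\le\mathcal M_d\le C\,\omega_d .$$
*For the G-mean, $\omega_d=\min\{d,n\}^{1/4}/\sqrt n$.*

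## 4 Lower Bounds for Concave Performance Measures

### 4.1 Arbitrary Learners

**Theorem 5.** *Let $\Psi$ be $K$-regular and $\nu\ge1$. There is a cube $\mathcal W$ of dimension at most $\nu$, with affine rewards, on which every learner satisfies $\mathbb E\,\mathcal E(\hat w)\ge\omega_\nu/(32K)$ for some distribution.*

The proofs for this section are in Appendix A. A cube inscribed in the unit ball of $\mathbb R^m$ has side $2/\sqrt m$. A reward can therefore have a gradient of constant size while staying between $0$ and $1/\sqrt m$. This puts the full statistical noise in the region where the link is steep.

### 4.2 Projected Gradient Methods

A *projected gradient method* starts at a fixed $w_1\in\mathcal W$, sets
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t+\gamma_t\nabla r(w_t;z_t)\big),\qquad\gamma_t\ge0,$$
and returns a point in the convex hull of its iterates. The steps and the returned point may depend arbitrarily on the sample and the distribution. This includes SPADE with any learning rates, any nonnegative dual variables and any additive regularization of the rewards.

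**Theorem 6.** *Let $\Psi$ be $K$-regular. There is a rhombus $\mathcal W\subset\mathbb R^2$, with affine rewards, on which every projected gradient method satisfies $\mathbb E\,\mathcal E(\hat w)\ge\omega_\infty/(16K)$ for some distribution. For the G-mean this bound is $n^{-1/4}/64$.*

On the same rhombus, the method of Section 5 has G-mean error $O(n^{-1/2})$.

Both theorems hold within the linear model of [NKJ15], with one fixed reward function. Given an affine reward $c+\langle g,w\rangle\in[0,1]$, append a coordinate equal to 1 to $w$ and take the feature vector $x=y\,(2g,\,2c-1)$. The reward becomes $(1+y\,w^\top x)/2$, and all radii remain bounded by constants. Then $P_+$ and $P_-$ are the actual true positive and negative rates of the classifier that predicts $+$ with probability $(1+w^\top x)/2$.

### 4.3 The Case of Signed Rewards

Hinge-based rewards can be negative, a difficulty stressed in [NCG19]. The improvement over $\omega_\infty$ does not extend to signed rewards, even if their class averages are nonnegative.

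**Proposition 7.** *Let $\Psi$ be $K$-regular. Allow rewards in $[-1,1]$, subject to $\mathbf P\ge0$ on $\mathcal W$. Then on $\mathcal W=[-1,1]$ every learner satisfies $\mathbb E\,\mathcal E(\hat w)\ge\omega_\infty/(16K)$ for some distribution.*

## 5 A Stochastic Barrier Method for Concave Performance Measures

### 5.1 The Method

Let $\Phi$ be a $\nu$-self-concordant barrier for $\mathcal W$, with $\nu\ge1$. It is smooth and strictly convex on the interior and tends to infinity at the boundary. Write $\|h\|_w^2=h^\top\nabla^2\Phi(w)h$. We use three standard facts, valid at every interior point $w$ [Nes04, Chapter 4].

- **(B1)** If $\|h\|_w<1$, then $w+h\in\mathcal W$.
- **(B2)** $\Phi(w+h)\ge\Phi(w)+\langle\nabla\Phi(w),h\rangle+\|h\|_w-\log(1+\|h\|_w)$.
- **(B3)** $\langle\nabla\Phi(w),w'-w\rangle\le\nu$ for all $w'\in\mathcal W$.

Every convex body of dimension at most $d$ has such a barrier with $\nu=d$ [LY21]. For the unit ball, $-\log(1-\|w\|^2)$ has $\nu=1$.

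Given $\tau>0$, define a regularizer and, for $u\in(0,\infty)^2$, a smoothed link:
$$R(w)=\tfrac12\|w\|^2+\tfrac1\nu\Phi(w),$$
$$\Xi(u)=\max_{0\le v<u}\Big\{\frac{\Psi(v)}\tau+\sum_j\log(u_j-v_j)\Big\}+\sum_j\log u_j .$$
Vector inequalities are coordinate-wise. Write $\epsilon=(\epsilon_+,\epsilon_-)$.

> **Algorithm 1. SABRE: StochAstic BarRier mEthod**
>
> Set $\theta_0=0$ and $u_0=\epsilon$, and let $\bar w_0$ be any interior point. For $t=1,\dots,T$, with $\beta_t=4/(t+3)$:
>
> 1. Set $\tilde\theta_t=(1-\beta_t)\theta_{t-1}$ and $\tilde u_t=(1-\beta_t)u_{t-1}+\beta_t\epsilon$.
> 2. Compute the model $w_t=\arg\max_w\{\langle\tilde\theta_t,w\rangle-R(w)\}$ and the class weights $\alpha_t=\nabla\Xi(\tilde u_t)$.
> 3. Receive $z_t$, with label $j$. Let $r_t=r(w_t;z_t)$, let $g_t$ be a supergradient there, and set $\gamma_t=\beta_t\alpha_{t,j}/p_j$.
> 4. Set $\theta_t=\tilde\theta_t+\gamma_tg_t$ and $u_t=\tilde u_t+(\beta_tr_t/p_j)e_j$.
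> 5. Set $\bar w_t=(1-\beta_t)\bar w_{t-1}+\beta_tw_t$.
>
> Return $\bar w=\bar w_T$.

The method stores $O(d)$ numbers between points. The class weights come from a concave program in two variables. On the ball, $w_t$ is a multiple of $\tilde\theta_t$ determined by one scalar equation. On a general body, computing $w_t$ is a convex program involving the barrier.

### 5.2 Convergence Analysis for SABRE

**Theorem 8.** *Let $\Psi$ be any link, regular or not, and let $\tau\ge\omega_\nu$. Then Algorithm 1 satisfies $\mathbb E\,\mathcal E(\bar w)\le C\tau$.*

The proof is in Appendices B and C. A step of size $\gamma$ on a point of reward $r$ costs about $\gamma^2$ in the Euclidean analysis and about $\nu\gamma^2r^2$ in the barrier analysis. The smaller of these is at most $\sqrt\nu\,\gamma^2r$. This is linear in the reward, so it can be charged to the growth of $u_t$. To avoid logarithmic factors, we compare with a regularized optimum and then move only halfway toward the true one.

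Theorem 5 with $\nu=1$ uses a single coordinate ranging over $[-1,1]$, so it also applies to the unit ball. For regular links, the minimax rate on the ball is thus $\Theta(\omega_1)$ in every dimension. For other individual bodies we do not claim that the barrier parameter determines the rate.

A high-probability guarantee follows by the usual repetition and validation (Appendix D).

**Corollary 9.** *Let $\zeta\in(0,1/2)$ and $L=\lceil\log_2(2/\zeta)\rceil$. One pass over $2LT$ points yields a model with $\mathcal E\le C\omega_\nu$ with probability at least $1-\zeta$, where $\omega_\nu$ is computed for sample size $T$.*

## A Proofs of the Lower Bounds

All three proofs use a reduction to one class.

**Lemma 10.** *Let $\Psi$ be $K$-regular, and fix a class $j$ and $s\in(0,1]$. There is $b\in[0,1]$ with the following property. If the other class has constant reward $b$, and $0\le P_j\le s/K$ on $\mathcal W$, then*
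$$\mathcal E(w)\ge\frac{\delta_j(s)}{2s}\Big(\max_{\mathcal W}P_j-P_j(w)\Big).$$

*Proof.* Choose $b$ attaining the maximum in the definition of $\delta_j(s)$. Let $\psi$ be the section of $\Psi$ with the other argument fixed at $b$. Then
$$\psi(s)-\psi(s/K)\ge\delta_j(s)-\delta_j(s/K)\ge\delta_j(s)/2 .$$
By concavity, every chord of $\psi$ within $[0,s/K]$ has slope at least $\delta_j(s)/(2s)$. ∎

In each construction below, the other class consists of a single point with this constant reward.

### A.1 Proof of Theorem 5

Let $j$ and $s\in[\epsilon_j,k_j^{-1/2}]$ attain $\omega_\nu$. Set
$$m=\lfloor k_j\rfloor\ge k_j/2,\qquad \pi=\frac{s\sqrt m}{K}\le1,\qquad \eta=\frac14\sqrt{\frac{\epsilon_j}s}\le\frac14,$$
and let $\mathcal W=[-m^{-1/2},m^{-1/2}]^m$.

Fix $\sigma\in\{\pm1\}^m$. With probability $1-\pi$, a point of class $j$ is a fixed point with reward zero. Otherwise it carries a uniform index $i\in\{1,\dots,m\}$ and a sign $\xi$ with $\mathbb E[\xi\mid i]=\eta\sigma_i$, and its reward is $\frac12(m^{-1/2}+\xi w_i)$. These rewards are admissible, and
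$$P_j(w)=\frac\pi2\Big(\frac1{\sqrt m}+\frac\eta m\sum_i\sigma_iw_i\Big)\le\frac\pi{\sqrt m}=\frac sK .$$

If two sign vectors differ in one coordinate, the KL divergence between the laws of their samples is
$$\frac{n_j\pi}m\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n_j\pi\eta^2}m=\frac{3\sqrt{k_j}}{16K\sqrt m}\le\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. Draw $\sigma$ uniformly and pair the vectors that differ only at $i$. Since $|\hat w_i|\le m^{-1/2}$, this gives $\mathbb E[\sigma_i\hat w_i]\le1/(2\sqrt m)$ for every $i$. Therefore
$$\mathbb E\Big[\max_{\mathcal W}P_j-P_j(\hat w)\Big]\ge\frac{\pi\eta}{4\sqrt m}=\frac s{16K}\sqrt{\frac{\epsilon_j}s}.$$
By Lemma 10 the excess error averaged over $\sigma$ is at least $\omega_\nu/(32K)$. Some $\sigma$ attains this bound. ∎

### A.2 Proof of Theorem 6

Let $j$ attain $\omega_\infty$. Put $s=n_j^{-1/2}$ and $a=s/(2K)$. Write points of the plane as $w=(\lambda,\mu)$, and let
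$$\mathcal W=\{(\lambda,\mu):|\lambda|+|\mu|/a\le1\}.$$
By symmetry we may assume that the method starts at a point with $\lambda\le0$. A point of class $j$ carries a uniform sign $\xi$ and has reward
$$\tfrac12(a+a\lambda+\xi\mu)\in[0,a].$$
Thus $P_j(w)=\frac a2(1+\lambda)\le s/K$, with its maximum at $\lambda=1$. Points of the other class do not move the iterate.

We claim that a step of any size from $w=(\lambda,\mu)$ to $w'=(\lambda',\mu')$ satisfies
$$(\lambda')_+^2\le\lambda_+^2+2a^2,\tag{1}$$
where $\lambda_+=\max\{\lambda,0\}$.

By symmetry take $\xi=1$, so that the gradient is $g=(a,1)/2$. The vertex $v=(0,a)$ maximizes $\langle g,\cdot\rangle$ over $\mathcal W$, so $\langle g,v-w'\rangle\ge0$. The projection satisfies $\langle w+\gamma g-w',\,v-w'\rangle\le0$. Hence $\langle w-w',\,v-w'\rangle\le0$, which gives
$$\lambda'(\lambda'-\lambda)\le(\mu'-\mu)(a-\mu')\le\frac{(a-\mu)^2}4\le a^2 .$$
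If $\lambda'>0$, it follows that $\lambda'^2\le a^2+\lambda'\lambda_+\le a^2+(\lambda'^2+\lambda_+^2)/2$, which is (1). If $\lambda'\le0$, then (1) is trivial.

Let $N_j$ be the number of points of class $j$ in the sample. By (1), every iterate has $\lambda\le a\sqrt{2N_j}$, and so does the output. The expectation of this bound is at most $a\sqrt{2n_j}\le1/2$. Thus
$$\mathbb E\Big[\max_{\mathcal W}P_j-P_j(\hat w)\Big]\ge\frac a4=\frac s{8K},$$
and Lemma 10 finishes the proof. ∎

### A.3 Proof of Proposition 7

Take $j,s,a$ as in A.2. A point of class $j$ carries a sign $\xi$ with mean $\sigma a$, where $\sigma=\pm1$, and has reward $(a+\xi w)/2$. Then $P_j(w)=a(1+\sigma w)/2\in[0,a]$.

The two sample laws have KL divergence at most $3n_ja^2\le1/2$. As in A.1, $\mathbb E[\sigma\hat w]\le1/2$ for uniform $\sigma$. The expected gap in $P_j$ is therefore at least $a/4$, and Lemma 10 applies. ∎

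## B Lemmas for the Upper Bound

Let $R^*(\theta)=\max_w\{\langle\theta,w\rangle-R(w)\}$.

**Lemma 11 (Model Step).** *Let $w$ attain the maximum in $R^*(\theta)$. Let $r=r(w;z)$, and let $g$ be a supergradient of $r(\cdot\,;z)$ at $w$. For every $\gamma\ge0$,*
$$R^*(\theta+\gamma g)-R^*(\theta)-\gamma\langle g,w\rangle\le\gamma^2\min\{1,\ \sqrt\nu\,r\,(1+\sqrt\nu\gamma)\}.$$

*Proof.* The point $w$ is interior, so $\theta=\nabla R(w)$ and $\|g\|\le1$. The left side equals
$$S=\sup_h\big\{\gamma\langle g,h\rangle-[R(w+h)-R(w)-\langle\nabla R(w),h\rangle]\big\}.$$
Since $R$ is 1-strongly convex, $S\le\gamma^2/2$.

If $\|h\|_w<1$, then (B1) and nonnegativity give $0\le r(w-h;z)\le r-\langle g,h\rangle$. Hence $\langle g,h\rangle\le r\|h\|_w$ for all $h$, which is Nesterov's inequality.

Put $\lambda=\nu\gamma r$. If $\lambda\le1/2$, then (B2) gives
$$S\le\frac1\nu\sup_{a\ge0}\{\lambda a-a+\log(1+a)\}=\frac{-\lambda-\log(1-\lambda)}\nu\le\nu\gamma^2r^2 .$$
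So $S\le\gamma^2\min\{1,\nu r^2\}\le\gamma^2\sqrt\nu\,r$. If $\lambda>1/2$, then $S\le\gamma^2/2\le\nu\gamma^3r$. ∎

Let $\ell(x)=x-1-\log x$. Since $\log x\le x/2$, we have
$$\ell(x)\ge\max\{0,\ x/2-1,\ |\log x|-1\}.\tag{2}$$

**Lemma 12 (Smoothed Link).** *Let $\tau\ge\omega_\nu$. The function $\Xi$ is concave, increasing and differentiable. For $u,u'>0$, $h\ge0$ and $\alpha=\nabla\Xi(u)$:*

*(a) $0<\alpha_j\le4/\rho_j(u_j)$.*

*(b) $\Xi(u')\le\Xi(u)+\langle\alpha,u'-u\rangle-\sum_j\ell(u'_j/u_j)$.*

*(c) $\Xi(u+he_j)\ge\Xi(u)+\alpha_jh-(\alpha_jh)^2/2$.*

*Proof.* Write $\Xi=\Xi_0+\sum_j\log u_j$. The function $\Xi_0$ is a partial maximum of a jointly concave function, so it is concave. Let $v$ attain this maximum at $u$. Holding $v$ fixed gives a smooth minorant of $\Xi_0$ near $u$ that touches it at $u$. Every supergradient of $\Xi_0$ at $u$ must equal the gradient of this minorant. Thus $\Xi$ is differentiable, with
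$$\alpha_j=\frac1{u_j-v_j}+\frac1{u_j}.$$

For (a), let $\rho=\rho_j(u_j)\le u_j$ and suppose $u_j-v_j<\rho$. Lower $v_j$ to $u_j-\rho$. By monotonicity and Lemma 3, $\Psi(v)/\tau$ drops by at most 1, while the logarithmic term rises by $\log(\rho/(u_j-v_j))$. Optimality of $v$ gives $u_j-v_j\ge\rho/e$. Hence in all cases $\alpha_j\le(e+1)/\rho$.

Part (b) is the tangent inequality for $\Xi_0$ plus the exact expansion of $\log u_j'$.

For (c), holding $v$ fixed shows that $\Xi$ increases by at least
$$\log\Big(1+\frac h{u_j-v_j}\Big)+\log\Big(1+\frac h{u_j}\Big).$$
Now use $\log(1+x)\ge x-x^2/2$ for $x\ge0$. ∎

The last lemma is an application of the classical method of mixtures. We write $\mathbb E_{t-1}$ for expectation given the past.

**Lemma 13.** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted, let $\mu=\sum_t\mathbb E_{t-1}Y_t$, and let $M=\sum_tY_t-\mu$. For every random variable $V\ge\max\{1,\mu\}$ and every constant $V_0\ge1$,*
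$$\mathbb E\big[M_+/\sqrt V\big]\le9+6\,\mathbb E\log\big(2+|\log(V/V_0)|\big).$$

*Proof.* For $\lambda\in(0,1]$ we have $\mathbb E_{t-1}e^{\lambda Y_t}\le\exp((\lambda+\lambda^2)\mathbb E_{t-1}Y_t)$. So for each integer $i\ge0$, the variable $Z_i=\exp(e^{-i}M-e^{-2i}\mu)$ has mean at most 1.

Let $i_0=\lceil\frac12\log V_0\rceil$ and $Z=\sum_{i\ge0}Z_i/(1+|i-i_0|)^2$. Then $\mathbb EZ\le3$. The random index $I=\lceil\frac12\log V\rceil$ satisfies $e^{-2I}\mu\le1$, so
$$e^{-I}M\le1+\log Z+2\log(1+|I-i_0|)\le Z+2\log\big(2+|\log(V/V_0)|\big).$$
The right side is nonnegative and $e^{-I}\ge1/(e\sqrt V)$. Taking expectations gives the claim. ∎

## C Proof of Theorem 8

Define
$$q_t=\prod_{i=t+1}^T(1-\beta_i)=\frac{t(t+1)(t+2)(t+3)}{T(T+1)(T+2)(T+3)}.$$
Then $\sum_tq_t\beta_t=1$ and $\bar w=\sum_tq_t\beta_tw_t$. Moreover,
$$(t/T)^4\le q_t\le24(t/T)^4,\qquad 1/T\le\beta_t\le4/t,\qquad q_t\beta_t\le4/T.\tag{3}$$
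We always have $\tilde u_t\ge\epsilon$. So $\gamma_t$, $\theta_t$ and $u_t$ are bounded, the iterates stay in a compact subset of the interior, and all expectations below are finite.

Let $w^\circ$ maximize the regularized objective
$$F(w)=\Xi(\mathbf P(w)+\epsilon)-R(w),$$
and put
$$u^\circ=\mathbf P(w^\circ)+\epsilon,\qquad \bar u=\mathbf P(\bar w)+\epsilon,\qquad\Delta=F(w^\circ)-F(\bar w)\ge0 .$$
The points $w^\circ$ and $u^\circ$ are deterministic. Steps 1 to 3 show that $\mathbb E\Delta\le C$, and Step 4 removes the regularization.

**Step 1: A recursion.** Let
$$S_t=\gamma_t^2\min\{1,\sqrt\nu\,r_t(1+\sqrt\nu\gamma_t)\},\qquad A_t=R^*(\theta_t)-\langle\theta_t,w^\circ\rangle+R(\bar w_t).$$
The definition of $w_t$ and the convexity of $R$ give
$$R^*(\tilde\theta_t)\le(1-\beta_t)R^*(\theta_{t-1})-\beta_tR(w_t),\qquad R(\bar w_t)\le(1-\beta_t)R(\bar w_{t-1})+\beta_tR(w_t).$$
Concavity of the reward gives $\langle g_t,w_t-w^\circ\rangle\le r_t-r(w^\circ;z_t)$. Together with Lemma 11, these yield
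$$A_t\le(1-\beta_t)A_{t-1}+\gamma_tr_t-\gamma_tr(w^\circ;z_t)+S_t.\tag{4}$$

Next let $B_t=\Xi(u^\circ)-\Xi(u_t)$ and $\lambda_{t,j}=u_j^\circ/\tilde u_{t,j}$. Apply Lemma 12(b) at $\tilde u_t$ to the points $u_{t-1}$ and $u^\circ$, and average:
$$(1-\beta_t)\Xi(u_{t-1})+\beta_t\Xi(u^\circ)\le\Xi(\tilde u_t)+\beta_t\langle\alpha_t,\mathbf P(w^\circ)\rangle-\beta_t\sum_j\ell(\lambda_{t,j}).$$
Since $\gamma_t^2r_t^2\le S_t$, Lemma 12(c) gives $\Xi(\tilde u_t)\le\Xi(u_t)-\gamma_tr_t+S_t$. Therefore
$$B_t\le(1-\beta_t)B_{t-1}-\gamma_tr_t+\beta_t\langle\alpha_t,\mathbf P(w^\circ)\rangle-\beta_t\sum_j\ell(\lambda_{t,j})+S_t.\tag{5}$$

The weights $\alpha_t$ are fixed before $z_t$ arrives, so $\mathbb E_{t-1}[\gamma_tr(w^\circ;z_t)]=\beta_t\langle\alpha_t,\mathbf P(w^\circ)\rangle$. Add (4) and (5), take expectations, and unroll using $\beta_1=1$. Since $A_T\ge R(\bar w)-R(w^\circ)$, we obtain
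$$\mathbb E\Delta\le\mathbb E[\Xi(u_T)-\Xi(\bar u)]+\mathbb E\sum_tq_t\Big(2S_t-\beta_t\sum_j\ell(\lambda_{t,j})\Big).\tag{6}$$

**Step 2: The accumulated cost of the steps.** Define
$$\chi_{t,j}=\frac{\mathbf 1(y_t=j)\,r_t}{n_j\tilde u_{t,j}}.$$
This lies in $[0,1]$ because $n_j\epsilon_j\ge1$. We claim that
$$S_t\le C\,(T/t)^3\Big(\frac1{n_{y_t}}+\sum_j\chi_{t,j}\Big).\tag{7}$$
Let $j=y_t$, $H=T/t$ and $\rho=\rho_j(\tilde u_{t,j})$. Lemma 12(a) and (3) give $\gamma_t\le16H/(n_j\rho)$. Since $\tilde u_{t,j}\ge\epsilon_j$, there are two cases.

- If $\rho=n_j^{-1/2}$, then $S_t\le\gamma_t^2\le256H^2/n_j$.
- Otherwise $\epsilon_j\le\rho=\sqrt{\epsilon_j\tilde u_{t,j}}<n_j^{-1/2}$. This forces $\nu<n_j$, so $\sqrt\nu=n_j\epsilon_j$. Then $\sqrt\nu\gamma_t\le16H$ and $\gamma_t^2\sqrt\nu\,r_t\le256H^2\chi_{t,j}$.

This proves (7). As $\mathbb E[1/n_{y_t}]=2/T$, it follows from (3) and (7) that
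$$\mathbb E\sum_t2q_tS_t\le C+C\sum_j\mathbb E\sum_t\frac tT\chi_{t,j}.\tag{8}$$

The updates satisfy $u_{t,j}\ge(1+\chi_{t,j})\tilde u_{t,j}$ and $\tilde u_{t+1,j}\ge(1-\beta_{t+1})u_{t,j}$. Hence, for every $i\le T$,
$$u_{T,j}\ge q_i\tilde u_{i,j}\prod_{t\ge i}(1+\chi_{t,j}).$$
Using $\chi\le2\log(1+\chi)$ on $[0,1]$, we get
$$\sum_t\frac tT\chi_{t,j}=\frac1T\sum_i\sum_{t\ge i}\chi_{t,j}\le2\log\frac{u_{T,j}}{u_j^\circ}+\frac2T\sum_i\log\frac{\lambda_{i,j}}{q_i}.\tag{9}$$

The negative term in (6) absorbs the last sum. Indeed, (2) and (3) give $q_i\beta_i\ell(\lambda)\ge(q_i\lambda/2-1)/T$. For every constant $c\ge1$,
$$c\log\frac\lambda{q_i}-\frac{q_i\lambda}2=2c\log\frac1{q_i}+\Big(c\log(q_i\lambda)-\frac{q_i\lambda}2\Big)\le2c\log\frac1{q_i}+c\log(2c).$$
Finally, $\sum_i\log(1/q_i)\le4\log(T^T/T!)\le4T$. Combining these facts with (6), (8) and (9) gives
$$\mathbb E\Delta\le C+C\sum_j\mathbb E\log\frac{u_{T,j}}{u_j^\circ}+\mathbb E[\Xi(u_T)-\Xi(\bar u)].\tag{10}$$

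**Step 3: Both remaining terms are logarithmic in $\mathbb E\Delta$.** Compare $w^\circ$ with $w^\circ+h(\bar w-w^\circ)$ for $h\in[0,1]$. Concavity of $\mathbf P$, monotonicity of $\Xi$ and convexity of $R$ give
$$F(w^\circ)\ge\Xi\big(u^\circ+h(\bar u-u^\circ)\big)-(1-h)R(w^\circ)-hR(\bar w).$$
Equality holds at $h=0$. Differentiating there yields $\langle\nabla\Xi(u^\circ),\bar u-u^\circ\rangle\le R(\bar w)-R(w^\circ)$. Lemma 12(b) now gives $\Delta\ge\sum_j\ell(\bar u_j/u_j^\circ)$, so by (2),
$$\bar u_j/u_j^\circ\le2+2\Delta,\qquad|\log(\bar u_j/u_j^\circ)|\le1+\Delta.\tag{11}$$

Fix $j$ and let $Y_t=\frac T4q_t\beta_tr_t\mathbf 1(y_t=j)$, which lies in $[0,1]$ by (3). Then $u_{T,j}=\epsilon_j+\frac4{n_j}\sum_tY_t$. By concavity of $P_j$,
$$\sum_t\mathbb E_{t-1}Y_t=\frac{n_j}4\sum_tq_t\beta_tP_j(w_t)\le\frac{n_j}4(\bar u_j-\epsilon_j).$$
With $M$ as in Lemma 13, this shows that $u_{T,j}-\bar u_j\le4M/n_j$. In particular $\mathbb Eu_{T,j}\le\mathbb E\bar u_j$. Jensen's inequality and (11) give
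$$\mathbb E\log(u_{T,j}/u_j^\circ)\le\log(2+2\,\mathbb E\Delta).\tag{12}$$

Since $1/n_j\le\epsilon_j\le\bar u_j\le2$, we have $\rho_j(\bar u_j)\ge\sqrt{\bar u_j/(2n_j)}$. Apply Lemma 13 with $V=n_j\bar u_j$ and $V_0=n_ju_j^\circ$, followed by (11) and Jensen's inequality:
$$\mathbb E\,\frac{(u_{T,j}-\bar u_j)_+}{\rho_j(\bar u_j)}\le4\sqrt2\;\mathbb E\frac{M_+}{\sqrt V}\le C\log(3+\mathbb E\Delta).$$
By Lemma 12(a) and (b), applied at $\bar u$, it follows that
$$\mathbb E[\Xi(u_T)-\Xi(\bar u)]\le C\log(3+\mathbb E\Delta).\tag{13}$$
Substituting (12) and (13) into (10) gives $\mathbb E\Delta\le C\log(3+\mathbb E\Delta)$. Since $\mathbb E\Delta$ is finite, it is bounded by a universal constant.

**Step 4: Removing the regularization.** Let $w^*$ maximize $\Psi\circ\mathbf P$, and let $u^*=\mathbf P(w^*)$. Let $\bar v$ attain the maximum in the definition of $\Xi(\bar u)$. Consider
$$w'=\frac{\bar w+w^*}2,\qquad v'=\frac{\bar v+u^*}2,\qquad u'=\mathbf P(w')+\epsilon\ge\frac{\bar u+u^*}2 .$$
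Then $u'-v'\ge(\bar u-\bar v)/2$ and $u'\ge\bar u/2$. Using $v'$ in the definition of $\Xi(u')$, and the concavity of $\Psi$, we obtain
$$\Xi(u')\ge\Xi(\bar u)+\frac{\Psi(u^*)-\Psi(\bar v)}{2\tau}-4\log2 .$$
By (B3), the derivative of $h\mapsto\Phi(\bar w+h(w^*-\bar w))$ is at most $\nu/(1-h)$. Integrating over $[0,1/2]$ gives $R(w')\le R(\bar w)+\log2+\frac12$. Therefore
$$\Delta\ge F(w')-F(\bar w)\ge\frac{\Psi(u^*)-\Psi(\bar v)}{2\tau}-4 .$$
Since $\rho_j(\bar u_j)\ge\epsilon_j$, two applications of Lemma 3 give
$$\Psi(\bar v)\le\Psi(\bar u)\le\Psi(\mathbf P(\bar w))+2\omega_\nu .$$
Thus $\mathcal E(\bar w)\le\tau(2\Delta+10)$, and taking expectations proves the theorem. ∎

## D Proof of Corollary 9

Run Algorithm 1 with $\tau=\omega_\nu$ on $L$ disjoint blocks of $T$ points. By Theorem 8 and Markov's inequality, with probability at least $1-2^{-L}\ge1-\zeta/2$ one of the outputs has excess error at most $C\omega_\nu$.

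For each output $w$, estimate $P_j(w)$ by averaging $r(w;z)\mathbf 1(y=j)/p_j$ over the remaining $LT$ points and truncating at 1. Bernstein's inequality and a union bound show that, with probability at least $1-\zeta/2$, all $2L$ estimates satisfy
$$|\hat P_j-P_j|\le C\Big(\sqrt{P_j/n_j}+1/n_j\Big).$$
Let $s=\max\{\hat P_j,P_j\}$. If $s\le1/n_j$, the difference is at most $s=\rho_j(s)$. Otherwise it is at most $C\sqrt{s/n_j}\le C\rho_j(s)$. Applying Lemma 3 to each coordinate gives $|\Psi(\hat{\mathbf P})-\Psi(\mathbf P)|\le C\omega_\nu$ for every output. The output with the largest $\Psi(\hat{\mathbf P})$ therefore has excess error at most $C\omega_\nu$. ∎
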